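# Universal Recommendation Strategies in Finitely-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pure exploration, a forecaster consists of an allocation strategy, which collects rewards, and a recommendation strategy, which names an arm. We ask whether one recommendation strategy can serve after all allocation strategies. Its *price* is the largest factor by which its worst-case simple regret exceeds that of the best recommendation tailored to the allocation. For $K$ Gaussian arms, we show that the smallest price is $\sqrt K$ up to logarithmic factors in $K$, and that some logarithmic factor is necessary. The upper bound is attained by an explicit randomization of the empirical best arm, and it does not depend on the number of rounds. Among deterministic strategies the smallest price is of order exactly $K$, and the empirical best arm attains this order.

## 1. Introduction

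The person who chooses an arm at the end of an experiment often did not design the experiment. An analyst may receive the log of a trial, or of a system that was minimizing its cumulative regret, without the algorithm that produced it. This is harmless for a Bayesian, since the posterior does not depend on that algorithm. We study what it costs in terms of worst-case simple regret.

The question comes from Bubeck, Munos and Stoltz [1], who split a forecaster into an allocation strategy and a recommendation strategy. Their Table 1 has one row per allocation and one column for each of three recommendations: the empirical distribution of plays (EDP), the empirical best arm (EBA) and the most played arm (MPA). Each cell needs its own analysis, and the outcomes are uneven. For instance, their distribution-free bound for EBA is of order $1/\sqrt n$ after uniform allocation but only $1/\sqrt{\ln n}$ after UCB. Suppose the table had a row for every allocation strategy. *Would some column be nearly the best in all rows?*

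When the numbers of pulls are fixed in advance, the answer is yes. With equal numbers, the optimality of EBA goes back to Bahadur and Goodman [2], and exact minimax rules for two arms are studied in [3]. The work closest to ours is by Xiao et al. [4]. For arbitrary fixed numbers of pulls, they prove that EBA and its pessimistic and optimistic variants are minimax optimal up to a logarithmic factor. We show that with adaptive allocations every strategy loses a factor polynomial in $K$, and we determine the exponent.

Other work uses other criteria. Pessimistic recommendations are analyzed in terms of how well the data cover an optimal arm [5], also for adaptive data with known sampling probabilities [6]. Chen and Andrews [7] study confidence intervals that need little knowledge of an adaptive design. Robins and Ritov [8] showed, in high-dimensional estimation, that ignoring a known design can be costly for a frequentist. Our ratio is in the spirit of the competitive minimax criterion of Feder and Merhav [9]. To our knowledge it has not been studied over the class of allocation strategies.

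### Contents and structure of the paper

Section 2 defines the price. Section 3 bounds it from below by a multiple of $\sqrt K(\ln K)^{3/4}$ in general, and by a multiple of $K$ for deterministic strategies. Section 4 shows that EBA has price at most $9K$. It then proves our main result, a strategy whose price is of order at most $\sqrt K(\ln K)^8$. Section 5 discusses the scope of these bounds.

## 2. Problem setup and notation

There are $K\ge2$ arms. Arm $a$ gives independent rewards with law $\mathcal N(\mu_a,1)$, where $\mu\in\mathbb R^K$ is unknown. (The rewards of [1] lie in $[0,1]$; see Remark 2.) We write $\mu^*=\mu_{i^*}=\max_a\mu_a$ and $\Delta_a(\mu)=\mu^*-\mu_a$.

At each round $t$, an *allocation strategy* $\mathcal A$ picks an arm $I_t$ from past observations and an external randomization, and receives a reward $Y_t$. It stops at a bounded stopping time $\tau$, by which every arm must have been pulled. A *recommendation strategy* is a measurable, possibly randomized, map from finite histories $(I_1,Y_1,\dots,I_\tau,Y_\tau)$ to arms. We use the same letter for the strategy and for the arm it recommends. Let
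$$
r(\mathcal A,J)=\sup_{\mu\in\mathbb R^K}\mathbb E_\mu\Delta_J(\mu),\qquad r^*(\mathcal A)=\inf_\psi r(\mathcal A,\psi),\qquad \operatorname{price}(J)=\sup_{\mathcal A}\frac{r(\mathcal A,J)}{r^*(\mathcal A)} .
$$
Thus $J$ and its competitor $\psi$ see the same history, but $\psi$ may be designed for $\mathcal A$.

Let $T_a$ and $\hat\mu_a$ be the number of pulls and the empirical mean of arm $a$ at time $\tau$, and let $\sigma_a=T_a^{-1/2}$. When $\mu$ is fixed, we put $\Delta_a=\Delta_a(\mu)$ and $y_a=\hat\mu_a-\mu_a$. The letters $\kappa$ and $C$ denote positive universal constants whose values may change.

Our proofs rest on changes of measure, as in [10]. Whatever the allocation, the density of $\mathbb P_\lambda$ with respect to $\mathbb P_\mu$, for $\lambda=\mu+d$, is
$$
\ell(\lambda)=\prod_a\exp\left(\frac{d_ay_a-d_a^2/2}{\sigma_a^2}\right)=\prod_a\exp\left(\frac{y_a^2-(\lambda_a-\hat\mu_a)^2}{2\sigma_a^2}\right).\tag{1}
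$$
We call the $a$-th term the *factor* of arm $a$. It is at least $1$ when $\lambda_a$ is no farther from $\hat\mu_a$ than $\mu_a$ is.

**Lemma 1.** *Let $\Lambda\subset\mathbb R^K$ be a finite nonrandom set and let $\varepsilon>0$. Put $F=\max\{\ell(\lambda):\lambda\in\Lambda,\ \Delta_\psi(\lambda)\ge\varepsilon\}$, with $\max\emptyset=0$. Then $\mathbb E_\mu F\le|\Lambda|\,r(\mathcal A,\psi)/\varepsilon$.*

*Proof.* We have $\varepsilon F\le\sum_{\lambda\in\Lambda}\ell(\lambda)\Delta_\psi(\lambda)$, and each term has expectation $\mathbb E_\lambda\Delta_\psi(\lambda)$. ∎

## 3. The more arms, the higher the price

**Theorem 1 (General lower bound).** *For every recommendation strategy $J$, there is an allocation strategy $\mathcal A$ with the fixed horizon $K^5+2$ such that*
$$
r(\mathcal A,J)\ge\kappa\sqrt K\,(\ln K)^{3/4}\,r^*(\mathcal A).
$$

**Theorem 2 (Deterministic strategies).** *Every deterministic recommendation strategy has price at least $\kappa K$.*

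Theorem 2 covers the maximizer of a lower confidence bound, whatever the penalty. It is proved in the Appendix.

*Proof of Theorem 1.* The idea is as follows. Two arms have each shown a single large reward, which has probability about $\varepsilon$ for an arm of mean $0$. All other arms are known to be near $0$. The competitor knows that one arm of the pair was fixed in advance and the other was drawn at random, and it recommends the first. It errs only if the random arm is the best one (probability about $1/K$) or both rewards are flukes (probability about $\varepsilon^2$). To $J$ the pair looks symmetric, so a single fluke is enough to mislead it. We take $\varepsilon^2\approx1/K$.

**Step 0** defines the allocations. Since $r(\mathcal A,J)\ge r^*(\mathcal A)$, we may assume that $K$ is large. Define $z\ge2$ by $ze^{z^2}=K$, so that $z^2\ge(\ln K)/2$. Put
$$
\varepsilon=e^{-z^2/2}=\sqrt{z/K},\qquad W=[z,z+1/z],\qquad s=K^4 .
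$$
For each arm $i$, the allocation $\mathcal A_i$ draws $b\neq i$ uniformly. It pulls the arms of the pair $\{i,b\}$ once each, in increasing order of index, and then pulls every other arm $s$ times, in increasing order of index.

Let $E$ be the event that the two single rewards $X_i,X_b$ lie in $W$ and all other empirical means lie in $[-1/z,1/z]$. On $E$, the last $2s$ rounds go to the first arm outside the pair. Otherwise each arm of the pair is pulled $s$ more times.

Let $w(x)=\mathbb P\{\mathcal N(x,1)\in W\}$. This function increases on $(-\infty,z]$. Bounding the Gaussian density on $W$ gives, for all $x$ and all $u\ge0$,
$$
w(z)\ge\frac\kappa z,\qquad w(0)\ge\frac{\kappa\varepsilon}z,\qquad w(x)\le\frac{e^{-\operatorname{dist}(x,W)^2/2}}z,\qquad w\Big(\frac2z-u\Big)\le\frac{e^2\varepsilon}{z}\,e^{-zu}.
$$

**Step 1** shows that $r^*(\mathcal A_i)\le C/(Kz^2)$. Each arm has one block of $s$ rewards; for the pair, we draw these blocks in advance, whether or not they are observed. The competitor recommends $i$ on $E$, and the arm with the best block average otherwise.

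Fix $\lambda$ and let $\xi$ be the largest absolute error of a block average. Then $\mathbb E_\lambda\xi\le\sqrt{K/s}=K^{-3/2}$, and $\xi$ is independent of $(b,X_i,X_b)$. Outside $E$ the regret is at most $2\xi$. On $E$ it is $(v-\lambda_i)_+$, where $v=\lambda_j=\max_{a\ne i}\lambda_a$.

If $v\le2/z$, the contribution of $E$ is at most
$$
(2/z-\lambda_i)_+\,w(\lambda_i)\,w(2/z)\le C\varepsilon^2/z^3=C/(Kz^2).
$$
If $v>2/z$, the event $E\cap\{b=j\}$ contributes at most
$$
(v-\lambda_i)_+\,w(\lambda_i)\,w(v)/(K-1)\le C/(Kz^2).
$$
In that case the event $E\cap\{b\ne j\}$ forces $\xi\ge v/2$. By Markov's inequality it contributes at most
$$
(v-\lambda_i)_+\,w(\lambda_i)\,\frac{2\,\mathbb E_\lambda\xi}{v}\le\frac{2(v+1)}{v}K^{-3/2}\le CzK^{-3/2}.
$$
The claim follows, since $z^3\le C\sqrt K$.

**Step 2** bounds the regret of $J$ by pairing instances, as in the proof of [1, Theorem 1]. Let $\mu^i$ give mean $z$ to arm $i$ and mean $0$ to the others. Let $Q_{ib}$ be the joint law of the history and $J$ under $\mathcal A_i$ and $\mu^i$, given $b$, restricted to $E$. Its total mass is at least
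$$
w(z)\,w(0)\,(1-zK^{-3/2})\ge\kappa\varepsilon/z^2 .
$$
The density of $Q_{ib}$ with respect to $Q_{bi}$ is $e^{z(X_i-X_b)}\in[1/e,e]$. As $J$ cannot equal both $i$ and $b$,
$$
Q_{ib}\{J\ne i\}+Q_{bi}\{J\ne b\}\ge\kappa\varepsilon/z^2 .
$$
Each error costs $z$. Averaging over ordered pairs, we find an arm $i$ with $r(\mathcal A_i,J)\ge\kappa\varepsilon/z$.

**Step 3** takes the ratio, which is at least $\kappa Kz\varepsilon=\kappa\sqrt K\,z^{3/2}$. ∎

## 4. Upper bounds on the price

It is not obvious that any price is finite, because the allocation may exploit optional stopping over an arbitrarily long horizon. EDP and MPA have infinite price, since after a uniform allocation they ignore the rewards. We study EBA, which recommends a maximizer of $\hat\mu_a$, and the strategy of Figure 1.

> **Capped empirical best arm (CEBA)**
>
> (1) For all arms $a$ and $c$, compute
> $$p_{ac}=\exp\left(-\frac{(\hat\mu_a-\hat\mu_c)_+^2}{2(\sigma_a^2+\sigma_c^2)}\right),\qquad N_a=\sum_{c=1}^Kp_{ac}.$$
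> (2) Go through the arms by decreasing empirical mean, breaking ties by index. Give arm $a$ the probability $q_a=9\sqrt K/N_a$, or all the remaining probability if that is less.
>
> (3) Draw $J$ from $q$.

*Figure 1: A recommendation strategy that uses only the counts and the empirical means.*

Here $p_{ac}$ is the generalized likelihood ratio of the hypothesis $\mu_c\ge\mu_a$. So $N_a\in[1,K]$ is a soft rank, which counts the arms that could plausibly beat $a$. Since $N_a\le K$, the $q_a$ sum to $1$. CEBA agrees with EBA unless the empirical best arm has more than $9\sqrt K$ plausible rivals.

| Strategy | Lower bound on the price | Upper bound on the price |
|---|---|---|
| EDP, MPA | $\infty$ | |
| EBA | $\kappa K$ (Rk. 1) | $9K$ (Pr. 1) |
| Best deterministic | $\kappa K$ (Th. 2) | $9K$ (Pr. 1) |
| Best randomized, and CEBA | $\kappa\sqrt K(\ln K)^{3/4}$ (Th. 1) | $C\sqrt K(\ln K)^8$ (Th. 3) |

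*Table 1: The bounds proved in this paper.*

### 4.1. A first benchmark: the empirical best arm

**Proposition 1 (EBA).** *The price of EBA is at most $9K$.*

*Proof.* Fix $\mathcal A$, $\psi$ and $\mu$, and let $J$ be the empirical best arm. For a suboptimal arm $b$, split $\{J=b\}$ into events $E_{b,0},E_{b,1},E_{b,2}$, according to whether $3y_b/\Delta_b$ lies in $(-\infty,1)$, $[1,2)$ or $[2,\infty)$. For $k\in\{0,1,2\}$, put $t=\mu_b+(k+1)\Delta_b/3$ and define $\lambda$ by
$$
\lambda_b=\mu_b+2k\Delta_b/3,\qquad\lambda_a=\min\{\mu_a,\,2t-\mu_a\}\quad(a\ne b).
$$
On $E_{b,k}$ the factor of $b$ is at least $1$. So are the other factors: for $k\le1$ all empirical means are below $t$, and for $k=2$ only $b$ has moved.

For every $j\ne b$,
$$
\Delta_j(\mu)+\Delta_j(\lambda)\ge(\mu^*-\mu_j)+(\lambda_b-2t+\mu_j)=\Delta_b/3,
$$
and the same lower bound is obvious for $j=b$. Hence
$$
\frac{\Delta_b}3\,\mathbb P_\mu(E_{b,k})\le\mathbb E_\mu\big[\Delta_\psi(\mu)\mathbf 1_{E_{b,k}}\big]+\mathbb E_\lambda\Delta_\psi(\lambda).
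$$
The events $E_{b,k}$ are disjoint. Summing gives $\mathbb E_\mu\Delta_J\le3\big(1+3(K-1)\big)\,r(\mathcal A,\psi)$. ∎

If $\mu\in[0,1]^K$, all the alternatives used lie in $[-1,2]^K$. Taking EDP as $\psi$ gives a guarantee for EBA that needs no analysis of the allocation.

**Corollary 1.** *Suppose an allocation strategy with horizon $n$ has expected cumulative regret at most $B$ on $[-1,2]^K$. Then, after this allocation, EBA has expected simple regret at most $9KB/n$ on $[0,1]^K$.*

**Remark 1.** EBA loses a factor $\kappa K$ already at the fixed horizon $K^5+2$. For large $K$, use the allocation of Theorem 1 with $z=2$ and with $i$ drawn uniformly. Let the competitor recommend the best observed block average. Its regret is at most $2\xi$ unless $E$ holds and the pair contains a given best arm $i^*$. That event contributes at most
$$
(2/K)\,w(\lambda_{i^*})\,(|\lambda_{i^*}|+1/2+\mathbb E_\lambda\xi)\le C/K .
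$$
Now take $\mu=(1/4,0,\dots,0)$. With probability at least $\kappa$, the pair avoids arm $1$ and $E$ holds. EBA then recommends an arm of the pair and suffers regret $1/4$.

### 4.2. Analysis of the capped empirical best arm

**Theorem 3 (Main result).** *For every allocation strategy $\mathcal A$,*
$$
r(\mathcal A,\mathrm{CEBA})\le C\sqrt K\,(\ln K)^8\;r^*(\mathcal A).
$$

*Proof.* The proof distinguishes two ways in which a bad arm $b$ can be recommended. If $b$ is not clearly behind the good arms, we raise it and obtain a more likely instance on which $\psi$ fails. The cap $9\sqrt K/N_b$ is matched to this gain in likelihood. If $b$ is clearly behind, then some good arm was capped and so has many plausible rivals, each of which gives an instance on which $\psi$ fails. Histories with large deviations, which optional stopping can make frequent, are handled separately by bounding the regret of CEBA in terms of itself.

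**Step 0** sets up the notation. Fix $\mathcal A$ and $\psi$ with $r=r(\mathcal A,\psi)<\infty$. Let $J$ be the output of CEBA, drawn independently of $\psi$ given the history. Put $V=r(\mathcal A,J)$ and $m=9\sqrt K$. By construction $q_b\le m/N_b$, and
$$
q_b>0\quad\Longrightarrow\quad\sum_{a:\,\hat\mu_a>\hat\mu_b}\frac m{N_a}<1\quad\Longrightarrow\quad\big|\{a:\hat\mu_a>\hat\mu_b\}\big|<\frac Km .\tag{2}
$$

We first check that $V<\infty$. If $\hat\mu_a>\hat\mu_J$, then (2) gives $N_a>m\ge K/m+1$. So some arm $c$ satisfies $\hat\mu_c\le\hat\mu_J$ and $p_{ac}\ge1/K$, whence $\hat\mu_a-\hat\mu_J\le2\sqrt{\ln K}$. Therefore $\Delta_J\le2\max_a|y_a|+2\sqrt{\ln K}$. As $\tau$ is bounded, the expectation of this quantity is bounded uniformly in $\mu$.

Let $Z$ be the smallest integer $Z\ge100$ such that $R:=e^{Z^2/32}\ge32K^2Z^2$. Then $64\ln K\le Z^2\le C\ln K$.

From now on $\mu$ is fixed, and $\mathbb P$ and $\mathbb E$ refer to it. A *scale* is a number $D=2^k$, with $k\in\mathbb Z$, for which
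$$
G=\{b:D\le\Delta_b<2D\}
$$
is nonempty. There are fewer than $K$ scales. With each scale we associate
$$
\delta=\frac DZ,\quad\omega=\frac D{Z^3},\quad h=\frac D{Z^4},\quad\eta=\frac D{Z^5},\quad H=Z^2RD,\quad S=\{a:\Delta_a\le\eta\}.
$$
An arm is *precise* if $\sigma_a\le h$. The history is *regular* if every arm with $\Delta_a<2D$ satisfies
$$
\sigma_a\le H\qquad\text{and}\qquad|y_a|\le Z\max\{\sigma_a,h\}.
$$
For a precise arm, the second condition reads $|y_a|\le\omega$. Let $\Omega$ be the event that $\psi\in S$ and the history is regular.

If $J\in G$ and $\psi\notin S$, then $\Delta_J\le2Z^5\Delta_\psi$. Therefore
$$
\mathbb E\Delta_J\le2Z^5r+\sum_D2D\,\mathbb P\{J\in G,\ \psi\in S,\ \text{irregular}\}+\sum_D2D\,\mathbb E\Big[\mathbf 1_\Omega\sum_{b\in G}q_b\Big].\tag{3}
$$
Steps 1 to 4 concern a fixed scale.

**Step 1** shows that the first sum in (3) is at most $(V+r)/2$. Let $\Gamma_0$ consist of $RD$, of $-H$, and of the numbers $\pm16^kD/4$, with $k\in\mathbb Z$, whose absolute value lies in $[Zh/16,ZH]$. Since $H/h=Z^6R$, we have $|\Gamma_0|\le Z^2$. Put $L(\lambda)=\Delta_J(\lambda)+\Delta_\psi(\lambda)$.

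Assume that $J\in G$ and $\psi\in S$, so that $D/2\le\mu_\psi-\mu_J<2D$. No element of $\Gamma_0$ has absolute value in $(D/4,4D)$. Hence, if $\lambda$ is obtained by adding some $d\in\Gamma_0$ to one coordinate of $\mu$,
$$
L(\lambda)\ge|\lambda_\psi-\lambda_J|\ge D/4 .
$$
Suppose that arm $a$ violates regularity. We shift it as follows, using (1).

- If $\sigma_a\le H$, then $|y_a|>u:=Z\max\{\sigma_a,h\}$. Take $d\in\Gamma_0$ with the sign of $y_a$ and with $u/16\le|d|\le u$. Then $\ln\ell\ge|d|u/(2\sigma_a^2)\ge\ln R$.
- If $\sigma_a>H$ and $y_a/\sigma_a^2<-1/(RD)$, take $d=-H$. Then $\ln\ell\ge Z^2-1/2\ge\ln R$.
- If $\sigma_a>H$ and $y_a/\sigma_a^2\ge-1/(RD)$, take $d=RD$. Then $\ln\ell\ge-3/2$. Moreover $L\ge(R-2)D$, because one of $J$ and $\psi$ differs from $a$.

In each case $\ell L\ge RD/8$. There are at most $KZ^2$ alternatives, and each satisfies $\mathbb E[\ell L]\le V+r$. So the term of scale $D$ is at most
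$$
16KZ^2(V+r)/R\le(V+r)/(2K).
$$

**Step 2** constructs alternatives on which $\psi$ fails. Let $\Gamma$ consist of $0$ and the numbers $\pm2\eta(1+1/Z)^k$, with $k\ge0$, of absolute value at most $2ZH$. Then $|\Gamma|\le CZ^3$. For every $u\in[0,3ZH/2]$, there is $d\in\Gamma$ with
$$
u\le d\le\max\{2\eta,\,u+u/Z\}.\tag{4}
$$
For a set $A$ of at most three arms, consider the vectors obtained from $\mu$ by adding an element of $\Gamma$ to each coordinate in $A$. Let $F_A$ be the variable of Lemma 1 for this family, with $\varepsilon=\eta$. Then
$$
D\,\mathbb EF_A\le CZ^{3|A|+5}\,r.\tag{5}
$$

Call $b\in G$ *lucky* if $y_b\ge\Delta_b/4$. Say that $a\in S$ *blocks* $b$ if $\hat\mu_a>\hat\mu_b+\delta$ and, in addition, $a$ is precise or $a=\psi$.

*Claim. On $\Omega$, suppose that $a\in S$ does not block $b\in G$. If $b$ is lucky, let $c$ be any arm with $\mu_c\ge\mu_b$, and put $A=\{a,b,c\}$. Otherwise let $c\in S$, and put $A=\{a,c\}$. Then $F_A\ge\kappa$. If $c\ne a$, then also $F_A\ge\kappa/p_{bc}$.*

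We build $\lambda$ from $\mu$ by three moves, on distinct coordinates. None of them raises $\psi$.

*Move of $b$.* If $b$ is not lucky, leave it in place and put $g=1$. If $b$ is lucky, regularity gives $\sigma_b\ge\delta/4$ and $y_b\le Z\sigma_b$. By (4), we can raise $b$ by some $d\in\Gamma$ with $y_b+3\delta\le d\le y_b+14\sigma_b$. Then $\lambda_b\ge\hat\mu_b+3\delta$, and the factor is at least $e^{-98}g$, where $g=\exp(y_b^2/(2\sigma_b^2))$.

*Move of $c$, when $c\notin\{a,b\}$.* If $c$ is precise or $y_c\ge0$, leave it in place and put $g'=1$. Otherwise lower it by some $d\in\Gamma$ with $|y_c|\le d\le|y_c|+\sigma_c$. The factor is at least $e^{-1/2}g'$, where $g'=\exp(y_c^2/(2\sigma_c^2))$.

These two moves give the required gain, because $1/p_{bc}\le e\,gg'$. There are three cases.

- If $b$ is lucky and $c$ is not precise, apply the Cauchy–Schwarz inequality to $\hat\mu_b-\hat\mu_c\le y_b+(y_c)_-$.
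- If $b$ is lucky and $c$ is precise, use $\hat\mu_b-\hat\mu_c\le y_b+\omega$, together with $y_b\le Z\sigma_b$ and $\omega\le4\sigma_b/Z^2$.
- If $b$ is not lucky, then $\hat\mu_b\le\mu^*-3D/4\le\mu_c-\omega$. So $(\hat\mu_b-\hat\mu_c)_+$ is at most $(y_c)_-$, and it vanishes when $c$ is precise.

When $c=b$ no gain is needed, since $p_{bb}=1$.

*Move of $a$.* It remains to ensure that $\Delta_\psi(\lambda)\ge\eta$ at a constant cost. If $a$ is neither precise nor equal to $\psi$, raise it by $2\eta=2h/Z$. The factor is at least $e^{-3}$, and $\lambda_a\ge\mu^*+\eta$. Otherwise $\hat\mu_a\le\hat\mu_b+\delta$, because $a$ does not block $b$. There are again three cases.

- If $b$ is lucky and $a$ is precise, no move is needed, since $\lambda_b\ge\hat\mu_a+2\delta\ge\mu^*+\delta$.
- If $b$ is lucky and $a=\psi$ is not precise, treat $a$ as we treated $c$. The factor is at least $e^{-1/2}$, and $\lambda_\psi\le\hat\mu_a\le\lambda_b-2\delta$.
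- If $b$ is not lucky, then $y_a\le-3\Delta_b/4+\delta+\eta\le-0.7\Delta_b$. So $a$ is not precise, and therefore $a=\psi$. Lower it by some $d\in\Gamma\cap[1.1\Delta_b,1.4\Delta_b]$. The factor is at least $1$, and $\lambda_\psi\le\lambda_b-0.1\Delta_b$.

This proves the claim.

**Step 3** bounds the probability given to unblocked arms. Call $b\in G$ *blocked* if more than half of the arms of $S$ block it. Let $\rho_b=|\{c:\mu_c\ge\mu_b\}|$. Let $\Phi_b$ be the average of $F_{\{a,b,c\}}$ over $a\in S$ and over the $\rho_b$ arms $c$ with $\mu_c\ge\mu_b$. Let $\Phi$ be the average of $F_{\{a,c\}}$ over $a,c\in S$.

Work on $\Omega$, and suppose that $a\in S$ does not block $b$. Let $U$ be the range of $c$ in the claim. Since $N_b\ge1$, the claim and the Cauchy–Schwarz inequality give
$$
2N_b\ge1+\sum_{c\in U\setminus\{a\}}p_{bc}\ge\sum_{c\in U}\frac\kappa{F_A}\ge\frac{\kappa|U|^2}{\sum_{c\in U}F_A}.
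$$
If $b$ is unblocked, this holds for at least half of the arms $a\in S$. We average over them and use $q_b\le m/N_b$. For a lucky unblocked arm, we get $q_b\le Cm\Phi_b/\rho_b$. For any other unblocked arm, we get both $q_b\le Cm\Phi/|S|$ and $\Phi\ge\kappa/2$. As the $q_b$ sum to $1$, the arms of this second kind receive in total at most $Cm\theta_D\Phi$, where
$$
\theta_D=\min\{1,\,|G|/|S|\}.
$$
By (5),
$$
D\,\mathbb E\Big[\mathbf 1_\Omega\sum_{b\in G\text{ unblocked}}q_b\Big]\le C\sqrt K\Big(Z^{14}\sum_{b\in G}\frac1{\rho_b}+Z^{11}\theta_D\Big)r.\tag{6}
$$

**Step 4** bounds the probability given to blocked arms. Let
$$
\mathcal M=\{\mu^*+k\omega:\ k\in\mathbb Z,\ -3Z^3\le k\le1\}.
$$
For each arm $c$, consider the vectors obtained from $\mu$ by resetting none, one or both of the coordinates $i^*$ and $c$ to points of $\mathcal M$. Let $F'_c$ be the variable of Lemma 1 for this family, with $\varepsilon=\omega$. Then $D\,\mathbb EF'_c\le CZ^9r$.

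Work on $\Omega$, and suppose that some blocked arm $b$ has $q_b>0$. If $|S|\ge2$, then at least $\lfloor|S|/2\rfloor\ge|S|/3$ of the arms blocking $b$ are precise. By (2), one of them, say $a$, satisfies
$$
N_a>m|S|/3 .
$$
If $|S|=1$, then $a=\psi=i^*$ blocks $b$ and satisfies the same inequality. Put
$$
B=\{c\ne\psi:\ \hat\mu_c\le\hat\mu_b,\ p_{ac}\ge1/K\}.
$$
Using (2) again,
$$
\sum_{c\in B}p_{ac}\ge N_a-K/m-2\ge\sqrt K\,|S|.\tag{7}
$$

We now show that $F'_c\ge p_{ac}/e$ for every $c\in B$. Put $u=\hat\mu_a-\hat\mu_c>\delta$, $v=\sigma_a^2+\sigma_c^2$ and $\beta=1+4/Z^2$, and define
$$
t_a=\hat\mu_a-\beta u\sigma_a^2/v,\qquad t_c=\hat\mu_c+\beta u\sigma_c^2/v .
$$
Then $t_c-t_a=4u/Z^2\ge4\omega$. Since $u^2/(2v)\le\ln K\le Z^2/64$,
$$
\frac{(\hat\mu_a-t_a)^2}{2\sigma_a^2}+\frac{(t_c-\hat\mu_c)^2}{2\sigma_c^2}=\frac{\beta^2u^2}{2v}\le\ln\frac1{p_{ac}}+1.
$$
Suppose that $a$ is left in place or lowered to a value at least $t_a$, and that $c$ is left in place or raised to a value at most $t_c$. Then $\ell\ge p_{ac}/e$ by (1). Indeed, each new mean is either no farther from its empirical mean than before, or lies between that empirical mean and $t_a$ (respectively $t_c$). We choose such a move with $\Delta_\psi(\lambda)\ge\omega$.

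- If $|S|\ge2$, then $a$ is precise, so $\hat\mu_a-t_a\le\beta\sigma_au/\sqrt v\le\omega$. Hence $t_a\ge\mu^*-3\omega$ and $t_c\ge\mu^*+\omega$. Raise $c$ to $\mu^*+\omega$.
- If $|S|=1$, reset the mean of $a=\psi$ to the smallest $t\in\mathcal M$ with $t\ge\min\{t_a,\mu^*\}$. If $t=\mu^*-3D$, leave $c$ in place; arm $b$ then beats $\psi$ by at least $D$. Otherwise $t+\omega\le t_a+2\omega\le t_c$, and we set $\lambda_c=\max\{\mu_c,t+\omega\}$.

Together with (7), this gives $\sum_cF'_c\ge\sqrt K|S|/e$. Markov's inequality and $1/|S|\le\theta_D$ now yield
$$
D\,\mathbb E\Big[\mathbf 1_\Omega\sum_{b\in G\text{ blocked}}q_b\Big]\le C\sqrt K\,Z^9\,\theta_D\,r.\tag{8}
$$

**Step 5** sums over the scales. First, $\sum_b1/\rho_b\le1+\ln K$. Next, let $M(u)=|\{a:\Delta_a\le u\}|$ and $j=\lceil5\log_2Z\rceil$. Since $\min\{1,x\}\le\log_2(1+x)$,
$$
\sum_D\theta_D\le\sum_{k\in\mathbb Z}\log_2\frac{M(2^{k+1})}{M(2^{k-j})}\le(j+1)\log_2K .
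$$
Substituting Step 1, (6) and (8) into (3), we obtain
$$
\mathbb E_\mu\Delta_J\le\frac{V+r}2+C\sqrt K\,Z^{16}\,r .
$$
We take the supremum over $\mu$. Since $V<\infty$, this gives $V\le C\sqrt K(\ln K)^8\,r$. Taking the infimum over $\psi$ ends the proof. ∎

## 5. Conclusions: comparison and scope of the bounds

By Theorems 1 and 3, knowing the allocation strategy is worth a factor $K^{1/2+o(1)}$ in worst-case simple regret. The lower bound allows strategies that read the whole history, whereas CEBA uses only the likelihood function. The same factor is therefore the cost of obeying the likelihood principle in this problem. The exact power of $\ln K$ remains open, and we did not try to optimize the exponent $8$.

The upper bounds apply to every allocation strategy, including UCB and Thompson sampling, under any bounded stopping rule. The lower bounds use allocations built for the purpose, and they do not say that EBA is poor after those particular algorithms. Theorem 1 and Remark 1 hold at a fixed horizon polynomial in $K$. The proof of Theorem 2 uses data-dependent stopping and horizons at least exponential in $K$.

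**Remark 2.** With bounded rewards, the upper endpoint causes a further difficulty: for two Bernoulli arms, EBA has infinite price. Pull arm $2$ once and arm $1$ $n$ times. If $\hat\mu_1\ge1-n^{-1/2}$, spend $n$ more rounds on arm $1$; otherwise spend them on arm $2$. Recommending arm $1$ in the first case and the empirical best arm in the second has worst-case regret $O(n^{-1/2})$. But at $\mu=(1-n^{-1/2}/2,\,1/2)$, EBA recommends arm $2$ with probability tending to $1/2$. We leave open the optimal price for bounded rewards.

## Appendix. Proof of Theorem 2

Let $J$ be deterministic. We make it err at $K-1$ scales under a single instance, while under any instance the competitor errs at essentially one scale. Put $s_k=2^{-k}$ for $1\le k\le K-1$. Let $\mathcal H_k$ be the Euclidean space of histories in which each arm is pulled $4^k$ times, in a fixed order.

**Step 1** constructs the instance. Start from $\mu^1=0$. Given $\mu^k$, choose a set
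$$
E_k\subset\{\|\hat\mu-\mu^k\|_2\le s_k\}\subset\mathcal H_k
$$
of positive Lebesgue measure on which $J$ takes a constant value $j_k$. Obtain $\mu^{k+1}$ by changing one zero coordinate of $\mu^k$ to $-s_k$, choosing coordinate $j_k$ if it is still zero.

Let $\mu=\mu^K$. Its best arm $i^*$ is the remaining zero coordinate, and $\Delta_{j_k}(\mu)\ge s_k$ for every $k$. On $E_k$,
$$
\|\hat\mu-\mu\|_2\le s_k+\sum_{l\ge k}s_l\le3s_k .
$$

**Step 2** constructs the allocation $\mathcal A$. Let $P_{\lambda,k}$ be the law on $\mathcal H_k$ under $\lambda$. The allocation draws $k$ with probability $u/(s_kP_{\mu,k}(E_k))$, where $u>0$ is the normalizing constant, and collects a history in $\mathcal H_k$. If this history lies in $E_k$, it stops. Otherwise it pulls every arm $n$ more times, where $n\ge\max\{4^K,4K/u^2\}$. Each value of $k$ contributes at least $u$ to the regret of $J$ under $\mu$. Hence $r(\mathcal A,J)\ge(K-1)u$.

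**Step 3** bounds $r^*(\mathcal A)$. The competitor recommends $i^*$ after an early stop. Otherwise it recommends the arm whose last $n$ rewards have the best average, which contributes at most $2\sqrt{K/n}\le u$ to its regret.

Fix $\lambda$ and put $t_k=\|\lambda-\mu\|_2/s_k$. Then $\Delta_{i^*}(\lambda)\le2s_kt_k$. By (1), $\ell(\lambda)\le e^{3t_k-t_k^2/2}$ on $E_k$. Early stops therefore contribute at most
$$
2u\sum_kt_k\,e^{3t_k-t_k^2/2}\le Cu,
$$
because $t_{k+1}=2t_k$. Thus $r^*(\mathcal A)\le Cu$, and the price of $J$ is at least $(K-1)/C$. ∎
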